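# Mixture Approximation in Distribution Space: A Covering Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Li and Shen (2020) showed that finite mixtures of a translated and scaled kernel approach the optimal value of a learning problem posed over distributions of parameters, with error at most $(\varepsilon+C/n)^{\gamma/2}$ for $n$ components. Their proof uses two convolutions, a Riemann sum and Maurey's sampling lemma. We give a short proof from one finite cover of the parameter set and the triangle inequality. It cites no approximation theorem, and it needs neither convexity of the loss nor Hölder continuity of the model. A separate argument of a few lines removes $\varepsilon$ from the bound.

## 1 Introduction

Training a model $u_w$ with parameters $w\in W$ under a loss $J$ means minimizing $J[u_w]$. Cai, Li and Shen (2020) relax this problem by averaging the model over a probability measure on $W$:

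$$
\inf_{\mu} F[\mu],\qquad F[\mu]:=J\Big[\int_W u_w\,d\mu(w)\Big].
$$

To compute with the relaxation, they restrict $\mu$ to finite mixtures of copies of one kernel. Their main result, the Approximation theorem in Section 4 of their paper, says that this restriction preserves the infimum and bounds the error of $n$ components.

The original proof constructs a mixture close in $L^2(W)$ to a nearly optimal density. Is it necessary to approximate a density at all? We show that it is not, using two observations.

1. The loss sees $\mu$ only through the averaged model. Where $u_w$ is nearly constant, we may therefore move all the mass of $\mu$ onto a single kernel, however much this changes the density.
2. The constant in the error bound is chosen after $\varepsilon$, both in the original statement and in its proof. The bound therefore follows from the equality of the infima.

## 2 Related work

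We first describe the original proof, which is the only earlier proof of the theorem known to us. It has five stages:

- convolve a measure with a Gaussian to obtain a continuous density;
- convolve that density with the mixture kernel;
- approximate the second convolution uniformly by a Riemann sum;
- reduce the sum to $n$ terms by Maurey's lemma (Pisier, 1981; Barron, 1993, Lemma 1);
- transfer the $L^2(W)$ error to the loss.

Our proof has no convolution and no sampling. It makes a single error estimate, directly on the averaged model.

The original route comes from density approximation, where bounds of the form $\varepsilon+C/n$ appear in Zeevi and Meir (1997); see the review by Nguyen and McLachlan (2016). Nguyen et al. (2025, Lemma 1) give a recent version that takes the masses of small cells as mixture weights. It still smooths the target first and applies a Maurey-type lemma afterwards. These works control the density itself in norm, which the present theorem does not require.

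The closest idea to ours is the classical one of collecting the mass of each small cell at a point. It shows that finitely supported measures are weakly dense (Parthasarathy, 1967, Chapter II). Smoothing those points gives denseness of mixtures, as in López-Montero et al. (2026, Proposition 3) for Gaussian mixtures in Wasserstein distance. We claim no novelty for this device. Our contribution is to show that one application of it, written out in full below, proves the entire theorem, including the error bound. The supplementary Proposition 3 uses Maurey's sampling idea and plays no part in that proof.

## 3 Optimization problem in distribution space

Let $\Omega$ be a compact Euclidean domain, let $W\subset\mathbb R^d$ be nonempty and compact, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. We assume the following.

**(H1)** The map $w\mapsto u_w$ is continuous from $W$ to $L^2(\Omega)$. We fix $B>0$ with $\|u_w\|\le B$ on $W$.

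**(H2)** There are $K>0$ and $\gamma\in(0,1]$ such that $|J[g]-J[h]|\le K\|g-h\|^\gamma$ whenever $\|g\|,\|h\|\le B$.

Cai, Li and Shen assume more. Their $u_w(x)$ is continuous in $x$ and $\gamma$-Hölder in $w$, with a constant independent of $x$, which implies (H1). Their $J$ is convex and $\gamma$-Hölder on all of $L^2(\Omega)$, which implies (H2).

Write $\mathcal M$ for the Borel probability measures on $W$, and $P\subset\mathcal M$ for those with a uniformly continuous density. We identify a density with its measure and put

$$
T\mu:=\int_W u_w\,d\mu(w),\qquad F[\mu]:=J[T\mu].
$$

Since $\|T\mu\|\le B$, all $\mu,\nu\in\mathcal M$ satisfy

$$
|F[\mu]-F[\nu]|\le K\|T\mu-T\nu\|^\gamma\le K(2B)^\gamma. \tag{1}
$$

In particular, $F$ is bounded.

## 4 Mixture approximation

Fix a continuous, compactly supported probability density $\varphi$ on $\mathbb R^d$, and set $\varphi_\sigma(w)=\sigma^{-d}\varphi(w/\sigma)$.

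**Definition 1.** A *bump* is a function $\varphi_\sigma(\cdot-z)$, with $z\in\mathbb R^d$ and $0<\sigma\le1$, that is supported in $W$. An *$n$-component mixture* is a sum $\sum_{i=1}^n\alpha_i\phi_i$, where the $\phi_i$ are bumps, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. The set of all such mixtures, over all $n$, is $P_\varphi$.

We make two domain conventions explicit. The components are supported in $W$, so that $P_\varphi\subset P$, and $W$ is the closure of its interior, as a box or a ball is. The original paper leaves these unstated. Appendix A.3 shows that its equalities fail if either is dropped, and that our proof gives its error bound even when both are dropped.

**Theorem 2 (Approximation; Cai, Li and Shen).** *Under (H1) and (H2),*

$$
\inf_{\rho\in P_\varphi}F[\rho]=\inf_{\rho\in P}F[\rho]=\inf_{\mu\in\mathcal M}F[\mu]. \tag{2}
$$

*Moreover, for every $\varepsilon>0$ there are a constant $C>0$ and $n$-component mixtures $\rho_n\in P_\varphi$ with*

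$$
F[\rho_n]-\inf_{\rho\in P}F[\rho]\le\Big(\varepsilon+\frac Cn\Big)^{\gamma/2}\qquad\text{for all } n\ge1. \tag{3}
$$

The proof is in Appendix A.1. One further step gives a bound stronger than (3), with no $\varepsilon$ and with a constant that involves neither the kernel nor the dimension.

**Proposition 3.** *Assume (H1) and (H2), and let $C>K^{2/\gamma}B^2$. For every $n\ge1$ there is an $n$-component mixture $\rho_n$ with equal weights such that*

$$
F[\rho_n]-\inf_{\rho\in P}F[\rho]\le (C/n)^{\gamma/2}.
$$

**Remark 4.** The constant we obtain in (3) is proportional to the number of bumps used. A cover of $W$ by balls of radius $r$ needs $O(r^{-d})$ of them. The original constant has the same kind of dependence: it is at least a multiple of $\int\varphi_\sigma^2=\sigma^{-d}\int\varphi^2$, with the bandwidth $\sigma$ chosen after $\varepsilon$. So the original sampling term becomes small only when $n$ is already large enough to cover $W$ at scale $\sigma$. This explains why sampling can be omitted.

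## 5 Conclusion

The Approximation theorem follows from compactness of the parameter set and the triangle inequality. The proof uses no inner product, so it holds with any Banach space in place of $L^2(\Omega)$. The bumps in the covering step depend on neither the measure nor the loss. This suits the algorithm of Cai, Li and Shen, which fixes the components in advance and trains only their weights.

## Appendix A. Proof of results

### A.1 Approximation by a finite cover

**Proof of Theorem 2.** Fix $\delta>0$. By (H1) and compactness, $W$ is a union of nonempty relatively open sets $V_1,\dots,V_m$ such that $\|u_v-u_w\|\le\delta$ for $v,w\in V_i$. Each $V_i$ contains an interior point of $W$, hence a ball, hence the support of some bump $\phi_i$. Averaging over $v$ with density $\phi_i$ gives

$$
\|T\phi_i-u_w\|\le\delta\qquad(w\in V_i). \tag{4}
$$

The sets $A_i=V_i\setminus\bigcup_{j<i}V_j$ partition $W$. Given $\mu\in\mathcal M$, put $\rho=\sum_i\mu(A_i)\phi_i\in P_\varphi$. Then

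$$
\|T\rho-T\mu\|=\Big\|\sum_{i=1}^m\int_{A_i}(T\phi_i-u_w)\,d\mu(w)\Big\|\le\delta, \tag{5}
$$

so $F[\rho]\le F[\mu]+K\delta^\gamma$ by (1). Since $\mu$ and $\delta$ are arbitrary and $P_\varphi\subset P\subset\mathcal M$, this proves (2).

Given $\varepsilon>0$, use (2) to choose $\rho\in P_\varphi$, with $N$ components say, such that $F[\rho]-\inf_PF\le\varepsilon^{\gamma/2}$. Set $C=4B^2K^{2/\gamma}N$. For $n\ge N$, take $\rho_n=\rho$, giving the extra components weight zero. For $n<N$, any $n$-component mixture $\rho_n$ will do, since (1) gives

$$
F[\rho_n]-\inf_PF\le K(2B)^\gamma=(C/N)^{\gamma/2}\le(C/n)^{\gamma/2}.
$$

In both cases (3) holds. ∎

### A.2 Removing the accuracy parameter

**Proof of Proposition 3.** Fix $n$. The number $\eta=(C/n)^{\gamma/2}-K(B^2/n)^{\gamma/2}$ is positive, so by (2) some $\rho=\sum_i\alpha_i\phi_i\in P_\varphi$ has $F[\rho]\le\inf_PF+\eta$.

Following Maurey, draw independent indices $i_1,\dots,i_n$ with law $\alpha$, and set $\rho_n=\frac1n\sum_k\phi_{i_k}$. The vectors $T\phi_{i_k}-T\rho$ are independent with mean zero, so

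$$
\mathbb E\|T\rho_n-T\rho\|^2=\frac1n\Big(\sum_i\alpha_i\|T\phi_i\|^2-\|T\rho\|^2\Big)\le\frac{B^2}{n}.
$$

Some outcome therefore has $\|T\rho_n-T\rho\|^2\le B^2/n$. For that outcome, (1) gives

$$
F[\rho_n]-\inf_PF\le\eta+K(B^2/n)^{\gamma/2}=(C/n)^{\gamma/2}.\qquad∎
$$

### A.3 Domain conventions

**The equalities need both conventions.** Take $\Omega=[0,1]$ and $J[g]=\int_0^1g$. The following examples satisfy the original hypotheses with $\gamma=1$.

- Let $W=[-1,1]$ and $u_w\equiv1$, so that $F=1$ on $\mathcal M$. A kernel supported outside $W$ would have loss $J[0]=0$. Admitting it would violate (2).
- Let $W_0\ne\emptyset$ be the closure of the interior of $W$, suppose $W_0\ne W$, and let $u_w\equiv-\operatorname{dist}(w,W_0)$. Then $F=0$ on $P_\varphi$, while $F<0$ at any point mass in $W\setminus W_0$. For $W=[-1,1]\cup\{2\}$ we have $\inf_PF=0$ and $\inf_{\mathcal M}F=-1$, however $P_\varphi$ is defined.

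**The error bound needs neither.** Let $W$ be any compact set of positive Lebesgue measure. Admit every kernel $\varphi_\sigma(\cdot-z)$ as a component, and keep the definition $T\rho=\int_Wu_w\rho(w)\,dw$. We still have $\|T\rho\|\le B$, so (1) applies to these mixtures.

Repeat the proof in A.1 for $\mu\in P$, ignoring the sets $V_i$ of Lebesgue measure zero. By the Lebesgue density theorem, each remaining $V_i$ contains a point $z_i$ at which $W$ has density one. Put $\phi_i=\varphi_\sigma(\cdot-z_i)$. Since $\varphi$ is bounded and compactly supported, for small $\sigma$ we have

$$
W\cap\operatorname{supp}\phi_i\subset V_i
\qquad\text{and}\qquad
\int_{\mathbb R^d\setminus W}\phi_i\le\delta/B.
$$

Thus (4) and (5) hold with $2\delta$ in place of $\delta$, and $\inf_{P_\varphi}F\le\inf_PF$. The derivation of (3) in A.1 uses only this inequality and (1), so it applies unchanged.
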